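# Online Multi-Task Learning under Changing Task Relationships

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the regret of each individual task when $K$ tasks are learned together online and their relationships are unknown and change over time. The bound of Murugesan, Liu, Carbonell and Yang for this protocol never falls below the single-task rate $BR\sqrt T$. We give a polynomial-time algorithm that keeps that rate on every sequence and provably gains from other tasks. Suppose that in each round a task's distribution is a mixture spread over about $m$ tasks, and that the mixture changes $S$ times. Its expected regret is then

$$\widetilde O\Big(B\sqrt{T\,\big(R^2/m+K\rho^2+SK\rho^2/m\big)}\Big),$$

where $\rho^2$ bounds the second moment of the features in any single direction. An adaptive adversary may choose both the distributions and the mixtures. The number of changes does not multiply $R^2$, which exceeds $\rho^2$ by a factor of the dimension for isotropic features. A lower bound matches all three terms up to logarithmic factors.

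## 1 Introduction

A task with little data should be able to borrow from its neighbours. In batch learning, the neighbours can be identified once from the training sets. In online learning they must be found while predictions are being made, and they may be different by the time they are found.

We use the protocol of Murugesan et al. [1]. In each of $T$ rounds, all $K$ tasks receive an example of norm at most $R$, predict, and see their labels. Their algorithm OSMTL updates task $k$ with a weighted average of the gradients of all tasks. For step size $C$ and self-weight $\alpha\le1$, their Theorem 1 bounds the hinge-loss regret of task $k$ against any $u$ by

$$\frac{\|u\|^2}{2C\alpha}+\frac{(1-\alpha)T}{\alpha}\Big(\ell^*_{kk}+\max_{j\ne k}\ell^*_{kj}\Big)+\frac{CR^2T}{2\alpha},\tag{1}$$

where $\ell^*_{kj}$ is the per-round loss of $u$ on task $j$. This is always at least $\|u\|R\sqrt T$, and it is smallest at $\alpha=1$, where nothing is shared.

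We replace (1) by a bound that holds against every *sequence* of relationship weights and improves when the weights are spread over many tasks. The algorithm never estimates the weights. Each task follows its own gradient, projected onto a low-dimensional subspace built from the gradients of all tasks. We first construct the subspace for a fixed relationship, then extend it to changing relationships, and finally prove a matching lower bound.

Personalized spam filtering, a motivating example in [1], shows why change matters. One user's mail may resemble a blend of several other inboxes without resembling any one of them. The blend shifts as campaigns and interests come and go. Our result shows that many such shifts can be absorbed at only a logarithmic cost.

### 1.1 Related Work

Cavallanti et al. [2], Cesa-Bianchi et al. [3] and Achddou et al. [4] prove multi-task gains when one task is active at a time and the comparators are close. Herbster et al. [5] let the comparators switch within a small pool. These results bound a sum over tasks and do not promise a gain to a given task.

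Per-task gains are known for stationary distributions. Chayti et al. [6], Even et al. [7] and Philippenko et al. [8] average gradients under assumptions on gradient similarity. Kiselman and Levy [9] compete with the best fixed collaboration weights. Blanchard et al. [10] and Fermanian et al. [11] learn weights from batch data, with gains governed by an effective dimension.

The closest result is that of Mansour et al. [12]. They compete with the best fixed mixture of sources in the batch setting, at an extra risk of $\widetilde O(\sqrt{K/T})$ for $T$ target examples, and show that $\sqrt{K/T}$ is necessary. Their guarantee uses a cover of the simplex whose size is exponential in $K$. In all of [6–12] the task distributions, and hence their relationships, stay fixed. We know of no earlier minimax rate for a single task under changing relationships.

Our method builds on several existing ideas. Gradients are projected onto directions obtained from auxiliary data in [13, 14]. Making an increment orthogonal to the gradient of a potential is Blackwell's principle [15]. The trace-exponential potential follows [16, 17], and the sum over learning rates follows [18]. Dyadic representations of time appear in [5, 19]. Our contribution to the upper bound is to choose the projection so that the *discarded* gradients behave like a martingale, for all slowly changing weights at once.

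## 2 Projected Multi-Task Learning

### 2.1 Setup

At round $t$, task $j\in[K]$ receives $(x_{t,j},y_{t,j})\in\mathbb R^d\times\{\pm1\}$ with $\|x_{t,j}\|\le R$. We assume $K\ge2$ and write $\ell_{t,j}(w)=(1-y_{t,j}\langle x_{t,j},w\rangle)_+$. Each task runs its own copy of the algorithm, so we fix a task $k$ and call its model $w_t$. Its regret is

$$\mathrm{Reg}_k(u)=\sum_{t\le T}\big(\ell_{t,k}(w_t)-\ell_{t,k}(u)\big).$$

Let $G_t\in\mathbb R^{d\times K}$ have as columns the subgradients of all tasks at $w_t$:

$$g_{t,j}=-y_{t,j}x_{t,j}\,\mathbf 1\{y_{t,j}\langle x_{t,j},w_t\rangle<1\}.$$

The worst-case guarantee needs no further assumption. A gain does need one, since $K$ copies of the same stream carry no more information than one. Let $\mathcal F_{t-1}$ contain the past, including the environment's private randomness, and put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

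**Assumption A.** Given $\mathcal F_{t-1}$, the $K$ examples of round $t$ are independent with laws $D_{t,1},\dots,D_{t,K}$, and $\mathbb E_t\,x_{t,j}x_{t,j}^\top\preceq\rho^2I$.

The laws may depend on the past arbitrarily. We call $r=R^2/\rho^2$ the effective dimension. It equals $d$ for isotropic features of norm $R$.

A **$(v,S)$-relationship** is a sequence of $\mathcal F_{t-1}$-measurable vectors $\eta_t\in\mathbb R^K$ such that, almost surely,

$$\|\eta_t\|\le v\quad\text{and}\quad\sum_{t<T}\|\eta_{t+1}-\eta_t\|\le2vS.$$

Here $0\le S\le T-1$, and vector norms are Euclidean. The definition covers $S$ abrupt changes as well as gradual drift, and it allows negative weights. Uniform weights on $m$ tasks have $v^2=1/m$.

The *mismatch* of the relationship is

$$\delta_t=\|\mathbb E_t[G_t\eta_t-g_{t,k}]\|.$$

It vanishes whenever $D_{t,k}=\sum_j\eta_{t,j}D_{t,j}$.

### 2.2 Motivation

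Let $A_t$ be an orthogonal projection, chosen before round $t$, with $A_tw_t=w_t$. Define the retained gradient and the discarded gradients by

$$a_t=A_tg_{t,k},\qquad N_t=(I-A_t)G_t.$$

Then $g_{t,k}=a_t+N_te_k$ and $N_t^\top w_t=0$. By convexity, for all $u$ and all $\eta_1,\dots,\eta_T$,

$$\mathrm{Reg}_k(u)\le\sum_t\langle a_t,w_t-u\rangle-\Big\langle u,\sum_tN_t\eta_t\Big\rangle+\sum_t\langle u,N_t(\eta_t-e_k)\rangle.\tag{2}$$

The first term is the regret of a linear learner whose gradients satisfy $\mathbb E_t\|a_t\|^2\le\rho^2\operatorname{rank}A_t$. The last term is controlled by the mismatch. It remains to find projections of small rank that keep $\sum_tN_t\eta_t$ small without knowing the $\eta_t$.

### 2.3 Fixed-Relationship Formulation

Put $H_t=\sum_{s\le t}N_s$, and let the range of $A_t$ contain the $K$ columns of $H_{t-1}$. Then $N_t\eta$ is orthogonal to $H_{t-1}\eta$ for every $\eta$. Pythagoras' theorem gives

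$$\|H_T\eta\|^2=\sum_t\|N_t\eta\|^2\qquad\text{for all }\eta\in\mathbb R^K.\tag{3}$$

Thus the discarded gradients accumulate like noise, whatever their means.

### 2.4 Changing-Relationship Formulation

To enforce (3) across $S$ changes in the same way, we would have to keep $K$ directions for every past segment. The following construction needs only $K$ further directions, whatever the number of changes. Set

$$J=1+\lceil\log_2T\rceil,\qquad L=\ln(3K^2T^2),\qquad \Gamma^2=2K\rho^2+R^2L,$$

$$\Lambda=\big\{2^{-i}/(\Gamma\sqrt J):i\in[J]\big\}.$$

Note that $J\le\min\{L,T\}$ and $L\ge2$.

Let $\mathcal I$ be the set of dyadic subintervals of $[2^{J-1}]$. Each round lies in $J$ of them. For $\theta=(\theta_I)_{I\in\mathcal I}$ with $\theta_I\in\mathbb R^K$, define $\Phi_t\in\mathbb R^{K|\mathcal I|\times K}$ by

$$\Phi_t^\top\theta=\sum_{I\ni t}\theta_I.$$

Then $\Phi_t^\top\Phi_t=JI_K$. With $\widetilde N_t=N_t\mathbf 1\{\|N_t\|_{\rm op}\le\Gamma\}$, define the symmetric matrices

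$$Y_t=\begin{pmatrix}0&\widetilde N_t\Phi_t^\top\\ \Phi_t\widetilde N_t^\top&0\end{pmatrix},\qquad Z_t^\lambda=\sum_{s\le t}(\lambda Y_s-\lambda^2Y_s^2).$$

The additional directions are the columns of

$$U_t=\Big[\sum_{\lambda\in\Lambda}\lambda\exp(Z^\lambda_{t-1})\Big]_{12}\Phi_t\in\mathbb R^{d\times K},\tag{4}$$

where $[\cdot]_{12}$ denotes the upper right block.

> **Algorithm 1** (task $k$, scale $B>0$). For $t=1,\dots,T$:
>
> 1. Set $Q_t=R^2+\sum_{s<t}\|a_s\|^2$, $C_t=B/\sqrt{Q_t}$ and $w_t=-C_t\sum_{s<t}a_s$.
> 2. Let $A_t$ project onto the span of $w_t$ and the columns of $H_{t-1}$ and $U_t$.
> 3. Predict $\langle x_{t,k},w_t\rangle$ and observe the labels of all tasks.
> 4. Compute $a_t$ and $N_t$, and update $H_t$ and each $Z_t^\lambda$.

The rank of $A_t$ is at most $2K+1$. A round requires $J$ eigendecompositions of order at most $d+4KT$. If only fixed relationships matter, $U_t$ can be omitted, and a round costs $O(dK^2)$ per task.

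### 2.5 Regret Bound

**Theorem 1.** *Algorithm 1 satisfies the following for every task $k$.*

*(a) On every sequence of examples, and for all $u\in\mathbb R^d$,*

$$\mathrm{Reg}_k(u)\le\Big(\frac{\|u\|^2}{2B}+2B\Big)R\sqrt{T+1}.$$

*(b) Under Assumption A, for every fixed $u\in\mathbb R^d$ and every $(v,S)$-relationship,*

$$\begin{aligned}\mathbb E\,\mathrm{Reg}_k(u)\le{}&\Big(\frac{\|u\|^2}{2B}+B\Big)\sqrt{R^2+(2K+1)\rho^2T}\\&+\kappa\,\|u\|\,v\sqrt{T\big(R^2+(1+S)K\rho^2\big)}+\|u\|\sum_t\mathbb E\,\delta_t,\end{aligned}$$

*where $\kappa=1$ if $S=0$ and $\kappa=6L^{5/2}$ otherwise.*

**Corollary 2.** *Let Assumption A hold, with $\|u\|\le B$ and $1\le m\le T$. Suppose that $D_{t,k}=\sum_j\eta_{t,j}D_{t,j}$ for all $t$, where $\eta_t$ is $\mathcal F_{t-1}$-measurable, has $\|\eta_t\|^2\le1/m$, and changes at most $S$ times. Then*

$$\mathbb E\,\mathrm{Reg}_k(u)\le(3+\kappa)\,B\sqrt{T\Big(\frac{R^2}m+K\rho^2+\frac{SK\rho^2}m\Big)}.\tag{5}$$

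Both results are proved in the supplementary material. We draw four consequences.

1. **The worst-case guarantee is kept.** Corollary 2 of [1] tunes (1) to $\sqrt T\,(\frac12\|u\|^2+\ell^*_{kk}+\max_{j\neq k}\ell^*_{kj}+2R^2)$. With $B=R$, part (a) gives $\sqrt{T+1}\,(\frac12\|u\|^2+2R^2)$, without either comparator-loss term.

2. **Sharing lowers the regret of an individual task.** Up to logarithms, (5) is the single-task rate $BR\sqrt T$ multiplied by $\sqrt{1/m+K/r+SK/(mr)}$. No other task needs to be close to task $k$ on its own. The gain requires $K\ll r$, which Theorem 3 shows to be unavoidable in general.

3. **Many changes are nearly free.** Up to $m+r/K$ changes cost only logarithmic factors. In comparison, restarting a fixed-relationship method at known, evenly spaced change points multiplies its bound by $\sqrt{S+1}$. For example, let $r=K^2$, $m=\Theta(K)$ and $S=K$. Then (1), independent learning and restarting each guarantee only order $BR\sqrt T$, whereas (5) is $\widetilde O(BR\sqrt{T/K})$.

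4. **The relationships need not be known.** The algorithm does not use $v$, $S$, the change points or the mismatch. Part (b) holds for the best choice of them, separately for each task.

## 3 Lower Bound

We normalize so that $B=\rho=1$ and $R^2=d$. The scores of the comparator then have second moment at most one, which is the scale of the hinge loss.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $d$ be a power of two, and let $m,K,T,S$ be integers with $m\ge1$, $K\ge10m$, $T\ge Km$ and $0\le S<T$. For every learner, possibly randomized and nonlinear, there are a unit vector $u$ and an environment satisfying the hypotheses of Corollary 2 such that*

$$\mathbb E\,\mathrm{Reg}_k(u)\ge c\sqrt{T\min\Big\{T,\ d,\ \frac dm+K+\frac{SK}m\Big\}}.\tag{6}$$

The three entries of the minimum are attained by the zero predictor, Theorem 1(a) and Corollary 2, respectively. Hence (6) is the minimax rate in this range. It is tight up to constants for $S=0$, and up to a factor $O(L^{5/2})$ for every $S$.

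The terms $d/m$ and $K$ come from standard testing arguments, the second in the spirit of [12]. The term $SK/m$ needs a different construction. Its auxiliary tasks are biased toward or against the target's best classifier according to hidden signs. The biases adapt to the past so that the observed auxiliary data are *exactly* pure noise. This way of hiding a sign is inspired by the informed player of Aumann and Maschler [20] and the insider of Kyle [21].

## 4 Conclusion

We strengthened the per-task bound of [1] to one that benefits from related tasks, even when an adversary keeps changing the relationships, and showed that the resulting rate is minimax optimal up to logarithmic factors.

Three questions remain. The logarithmic factors for $S>0$ may be reducible. The algorithm is polynomial but slower than OSMTL. Finally, the lower bound uses signed weights, so better rates may be possible for nonnegative weights.

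## References

[1] K. Murugesan, H. Liu, J. Carbonell, Y. Yang. Adaptive smoothed online multi-task learning. NIPS, 2016.

[2] G. Cavallanti, N. Cesa-Bianchi, C. Gentile. Linear algorithms for online multitask classification. JMLR, 2010.

[3] N. Cesa-Bianchi, P. Laforgue, A. Paudice, M. Pontil. Multitask online mirror descent. TMLR, 2022.

[4] J. Achddou, N. Cesa-Bianchi, P. Laforgue. Multitask online learning: listen to the neighborhood buzz. AISTATS, 2024.

[5] M. Herbster, S. Pasteris, L. Tse. Online multitask learning with long-term memory. NeurIPS, 2020.

[6] E. M. Chayti et al. Linear speedup in personalized collaborative learning. arXiv:2111.05968.

[7] M. Even, L. Massoulié, K. Scaman. On sample optimality in personalized collaborative and federated learning. NeurIPS, 2022.

[8] C. Philippenko, B. Le Bars, K. Scaman, L. Massoulié. Adaptive collaboration for online personalized distributed learning with heterogeneous clients. arXiv:2507.06844.

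[9] Y. Kiselman, K. Y. Levy. SP-CACW: convergence-aware client weighting for selfish personalized learning. arXiv:2606.29322.

[10] G. Blanchard, J.-B. Fermanian, H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.

[11] J.-B. Fermanian, B. Le Bars, A. Bellet. Adaptive personalized federated learning via multi-task averaging of kernel mean embeddings. ICML, 2026.

[12] Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, K. Wu. A theory of multiple-source adaptation with limited target labeled data. AISTATS, 2021.

[13] E. Jiang, Y. J. Zhang, S. Koyejo. Principled federated domain adaptation: gradient projection and auto-weighting. arXiv:2302.05049.

[14] Y. Zhou, Z. S. Wu, A. Banerjee. Bypassing the ambient dimension: private SGD with gradient subspace identification. ICLR, 2021.

[15] D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math., 1956.

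[16] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.

[17] D. Foster, A. Rakhlin, K. Sridharan. Online learning: sufficient statistics and the Burkholder method. COLT, 2018.

[18] W. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. COLT, 2015.

[19] Z. Zhang, A. Cutkosky, I. Paschalidis. Unconstrained dynamic regret via sparse coding. NeurIPS, 2023.

[20] R. Aumann, M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[21] A. Kyle. Continuous auctions and insider trading. Econometrica, 1985.

---

# Supplementary Material

## Theoretical Proofs

We use two classical results.

- **Golden–Thompson inequality:** $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices $X,Y$.
- **Donsker–Varadhan inequality:** $\mathbb E_PF\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^F$ for bounded $F$.

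### Proof of Theorem 1

Write $c_u=\|u\|^2/(2B)+B$. We bound the three terms of (2).

**Step 1: the retained gradients.** This is the usual dual-averaging calculation. With $\bar a_t=\sum_{s\le t}a_s$,

$$\langle a_t,w_t\rangle=\tfrac{C_t}2\big(\|\bar a_{t-1}\|^2-\|\bar a_t\|^2+\|a_t\|^2\big).$$

Sum over $t$, use that $C_t$ is nonincreasing, and add $-\langle\bar a_T,u\rangle\le\frac{C_T}2\|\bar a_T\|^2+\frac{\|u\|^2}{2C_T}$. This gives

$$\sum_t\langle a_t,w_t-u\rangle\le\frac{\|u\|^2}{2C_T}+\sum_t\frac{C_t}2\|a_t\|^2\le c_u\sqrt{Q_T}.\tag{7}$$

The last step uses $Q_t\ge\sum_{s\le t}\|a_s\|^2$, together with $\sum_tz_t/\sqrt{z_1+\dots+z_t}\le2\sqrt{\sum_tz_t}$ for $z_t\ge0$.

**Step 2: part (a).** Take $\eta_t=e_k$ in (2). By (3) and (7),

$$\mathrm{Reg}_k(u)\le c_u\sqrt{Q_T}+\|u\|\Big(\sum_t\|N_te_k\|^2\Big)^{1/2}.$$

Since $\|a_t\|^2+\|N_te_k\|^2\le R^2$, we have $Q_T+\sum_t\|N_te_k\|^2\le R^2(T+1)$. Part (a) follows from Cauchy–Schwarz and $c_u^2+\|u\|^2\le(\|u\|^2/(2B)+2B)^2$.

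**Step 3: moments, and the case $S=0$.** Both $A_t$ and $\eta_t$ are $\mathcal F_{t-1}$-measurable. The columns of $G_t$ are conditionally independent with $\mathbb E_tg_{t,j}g_{t,j}^\top\preceq\rho^2I$, so $\|\mathbb E_tg_{t,j}\|\le\rho$. Therefore, for any fixed unit vector $e$,

$$\mathbb E_t\|a_t\|^2\le(2K+1)\rho^2,\quad\ \mathbb E_t\|N_t^\top e\|^2\le K\rho^2,\quad\ \mathbb E_t\|N_t\eta_t\|^2\le v^2(R^2+K\rho^2).\tag{8}$$

The last bound holds because $G_t\eta_t$ has total conditional variance at most $R^2v^2$ and conditional mean of norm at most $\rho\|\eta_t\|_1\le\rho\sqrt Kv$.

By (7), (8) and Jensen's inequality, the first term of (2) has expectation at most $c_u\sqrt{R^2+(2K+1)\rho^2T}$. For the third term,

$$\mathbb E_t\langle u,N_t(\eta_t-e_k)\rangle=\langle(I-A_t)u,\ \mathbb E_tG_t(\eta_t-e_k)\rangle\le\|u\|\delta_t.$$

It remains to show, for every fixed unit vector $e$, that

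$$\mathbb E\sum_t\langle e,N_t\eta_t\rangle\le\kappa M,\qquad M:=v\sqrt{T\big(R^2+(1+S)K\rho^2\big)}.\tag{9}$$

For $S=0$ this follows from (3), (8) and Jensen's inequality. For the general case we may assume $v>0$.

**Step 4: a deterministic matrix bound.** We claim that

$$Z_T^\lambda\preceq L\,I\qquad\text{for all }\lambda\in\Lambda.\tag{10}$$

We have $\|\lambda Y_t\|_{\rm op}\le\lambda\Gamma\sqrt J\le\frac12$, and $\exp(z-z^2)\le1+z$ for $|z|\le\frac12$. Golden–Thompson therefore gives

$$\operatorname{tr}\exp(Z_t^\lambda)\le\operatorname{tr}\big(\exp(Z_{t-1}^\lambda)(I+\lambda Y_t)\big).$$

Sum over $\lambda$. By (4), the terms linear in $Y_t$ add up to $2\operatorname{tr}(\widetilde N_t^\top U_t)$. This is zero because $(I-A_t)U_t=0$. By induction,

$$\sum_{\lambda\in\Lambda}\operatorname{tr}\big(\exp(Z_T^\lambda)-I\big)\le0.$$

Each increment of $Z^\lambda$ has rank at most $2K$. So the matrices $Z_T^\lambda$ have at most $2KTJ$ nonzero eigenvalues $z_i$ in total, and $\sum_i(\exp(z_i)-1)\le0$. Hence every $z_i\le\ln(2KTJ)\le L$, which proves (10).

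**Step 5: encoding the relationship.** Set $\eta_t=\eta_T$ for $t>T$, and let $\bar\eta_I$ be the average of $\eta_t$ over $I$. Define $\theta_I=\bar\eta_I$ for the root interval, and $\theta_I=\bar\eta_I-\bar\eta_P$ for an interval $I$ with parent $P$. Telescoping gives $\Phi_t^\top\theta=\eta_t$.

Let $V_P$ be the total variation of $\eta_t$ inside $P$. The coefficient of a child of $P$ is half the difference of the two children's averages, so its norm is at most $\min\{v,V_P/2\}$. The two children thus contribute at most $vV_P$ to $\|\theta\|^2$. The parents on one level are disjoint, so that level contributes at most $2v^2S$. Consequently

$$\|\theta\|^2\le v^2(1+2JS)\le\tau^2,\qquad\tau^2:=2Lv^2(1+S).$$

**Step 6: evaluating the matrix bound.** Since (10) holds on every path, we may apply it to the random vector $(e,\theta/\tau)$, whose squared norm is at most 2. We have

$$Y_t^2=\operatorname{diag}\big(J\widetilde N_t\widetilde N_t^\top,\ \Phi_t\widetilde N_t^\top\widetilde N_t\Phi_t^\top\big).$$

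Hence $2\lambda X/\tau-\lambda^2W\le2L$, where

$$X=\sum_t\langle e,\widetilde N_t\eta_t\rangle,\qquad W=\sum_t\Big(J\|\widetilde N_t^\top e\|^2+\frac{\|\widetilde N_t\eta_t\|^2}{\tau^2}\Big).$$

By (8) and $\tau\ge v$, we have $\mathbb EW\le\overline W:=T(2JK\rho^2+R^2v^2/\tau^2)$. Thus

$$\mathbb EX\le\tau\big(L/\lambda+\lambda\overline W/2\big)\qquad\text{for all }\lambda\in\Lambda.$$

Put $\lambda_*=\sqrt{2L/\overline W}$. Since $\overline W\le TJ\Gamma^2$, some element of $\Lambda$ is at most $\lambda_*$. The largest such element either exceeds $\lambda_*/2$ or equals $1/(2\Gamma\sqrt J)$. Choosing it gives

$$\mathbb EX\le\tfrac3{\sqrt2}\,\tau\sqrt{L\overline W}+2L\tau\Gamma\sqrt J.$$

From $J\le L$, $L\ge2$ and $1+S\le T$ we obtain $\tau^2\overline W\le4L^2M^2$ and $\tau^2\Gamma^2J\le2L^3M^2$. Therefore

$$\mathbb EX\le\big(3\sqrt2\,L^{3/2}+2\sqrt2\,L^{5/2}\big)M\le5L^{5/2}M.\tag{11}$$

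**Step 7: the truncated rounds.** We use the intrinsic-dimension form of the matrix Chernoff argument (see [16]). Fix $t$ and define

$$P_j=g_{t,j}g_{t,j}^\top/R^2,\qquad E_j=\exp(P_1+\dots+P_j)-I\succeq0.$$

Since $\exp(P_j)\preceq I+2P_j$ and $\operatorname{tr}P_j\le1$, Golden–Thompson gives

$$\operatorname{tr}E_j\le\operatorname{tr}E_{j-1}+2\operatorname{tr}(E_{j-1}P_j)+2.$$

By conditional independence, $\mathbb E_t\operatorname{tr}E_j\le(1+2\rho^2/R^2)\,\mathbb E_t\operatorname{tr}E_{j-1}+2$. Hence

$$\mathbb E_t\exp\big(\|G_t\|_{\rm op}^2/R^2\big)\le1+\mathbb E_t\operatorname{tr}E_K\le3K\exp(2K\rho^2/R^2).$$

Since $\|N_t\|_{\rm op}\le\|G_t\|_{\rm op}$, Markov's inequality gives

$$\Pr(\widetilde N_t\ne N_t)\le3K\exp(-L)=1/(KT^2).$$

Also $\|N_t\eta_t\|\le R\sqrt Kv$ always. The truncated rounds therefore add at most $Rv\le M$ to the left side of (9). Together with (11), this proves (9) with $\kappa=6L^{5/2}$. ∎

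### Proof of Corollary 2

The weights form a $(v,S)$-relationship with $v=m^{-1/2}$. Every $g_{t,j}$ is the same function of $w_t$ and the example, so the mixture identity gives $\delta_t=0$.

Since $R^2\le TR^2/m$, the first term of Theorem 1(b) is at most $3B\sqrt{T(R^2/m+K\rho^2)}$. Since $m\ge1$, the second is at most $\kappa B\sqrt{T(R^2/m+K\rho^2+SK\rho^2/m)}$. Adding them gives (5). ∎

### Proof of Theorem 3

**Common setup.** Every feature vector is independent and uniform on $\{\sqrt d\,e_i:i\in[d]\}$, so $R^2=d$ and $\rho=1$. The law of task $j$ in round $t$ is given by a bias vector $\beta_{t,j}\in[-1,1]^d$. Its $i$th entry is the conditional mean of the label at $\sqrt d\,e_i$. The mixture identity holds provided that

$$\sum_j\eta_{t,j}=1\quad\text{and}\quad\beta_{t,k}=\sum_j\eta_{t,j}\beta_{t,j}.$$

We call task $k$ the target and the other tasks sources. A source is *blank* if its bias is zero. Sources not otherwise specified are blank and have weight zero.

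Split $[d]$ into $q$ equal groups. Draw $\sigma\in\{\pm1\}^d$ uniformly among the vectors that are constant on each group, and put $u=\sigma/\sqrt d$. In each construction below, $\beta_{t,k}=\alpha_t\sigma$ with $\alpha_t\ge0$.

Clipping predictions to $[-1,1]$ does not increase the hinge loss. Let $f_t\in[-1,1]^d$ list the learner's clipped predictions at the $d$ possible target features. The sources' current features are independent of the past and of the target's example, so we count them as part of the learner's random seed. Then

$$\mathbb E\,\mathrm{Reg}_k(u)=\sum_t\mathbb E\big[\alpha_t(1-F_t)\big],\qquad F_t=\langle\sigma,f_t\rangle/d.\tag{12}$$

It suffices to bound this average over $\sigma$, because some fixed $\sigma$ gives at least the average.

Let $P_\sigma$ be the law of all observations given $\sigma$. Suppose that $\mathrm{KL}(P_\sigma\|P_0)\le h$ for all $\sigma$ and a single law $P_0$. If $\sigma$ were independent of the observations, we would have $\mathbb E\exp(\lambda F_t)\le\exp(\lambda^2/(2q))$ for all real $\lambda$. Applying Donsker–Varadhan and optimizing $\lambda$ gives

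$$\mathbb EF_t\le\sqrt{2h/q},\qquad\mathbb E|F_t|\le\sqrt{2(h+\ln2)/q}.\tag{13}$$

We also use that a label with mean $\alpha$ has divergence at most $\alpha^2$ from a fair coin.

Finally, let $p=\lfloor(K-1)/2\rfloor$, so that $p\ge0.4K\ge4m$. Given weights $\gamma\in\mathbb R^p$ on $p$ sources, we *complete* them by assigning weight $(1-\sum_j\gamma_j)/p$ to each of $p$ other, blank sources. The resulting $\eta$ sums to one and satisfies $\|\eta\|^2\le3\|\gamma\|^2+2/p$. Thus

$$\|\gamma\|^2\le\frac1{6m}\quad\Longrightarrow\quad\|\eta\|^2\le\frac1m.\tag{14}$$

**The term $d/m$.** Take $q=d$ and $\alpha^2=\min\{1,d/(16mT)\}$. Give the target and $m$ sources the bias $\alpha\sigma$, and put weight $1/m$ on each of these sources.

Let $P_0$ make all labels fair coins. The divergence is at most $(m+1)T\alpha^2\le d/8$. By (12) and (13), the regret is at least

$$T\alpha/2=\tfrac12\sqrt{T\min\{T,\ d/(16m)\}}.\tag{15}$$

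**The term $K$.** Let $q$ be the largest power of two not exceeding $\min\{p,d\}$, and put $\alpha^2=q/(8T)\le1/(8m)$. Let $\chi_1,\dots,\chi_q\in\{\pm1\}^d$ be the rows of a $q\times q$ Hadamard matrix, extended to be constant on the groups. Give source $j\le q$ the bias $\chi_j$, and give the target the bias $\alpha\sigma$.

By orthogonality, $\alpha\sigma=\sum_j\gamma_j\chi_j$ with $\|\gamma\|^2=\alpha^2$. So the completed weights are admissible by (14).

The sources do not depend on $\sigma$. Let $P_0$ keep them unchanged and make the target's labels fair. The divergence is at most $T\alpha^2=q/8$, and the regret is at least

$$T\alpha/2\ge\tfrac18\sqrt{T\min\{0.4K,\ d\}}.\tag{16}$$

**The term $SK/m$.** If $d<256$, then (16) already implies (6). So assume $d\ge256$ and take $q=d$. Divide time into at most $S+1$ blocks of length at most

$$n=\lceil T/(S+1)\rceil\le2T/(S+1),$$

and set $b=1/(2\sqrt n)$.

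At the start of each block, each of $p$ sources receives a fresh hidden uniform sign $\xi_j$ and a state $\pi_j=0$. In each round its bias is

$$\beta_{t,j}=b(\xi_j-\pi_j)\,\sigma.$$

After it produces the example $(\sqrt d\,e_i,y)$, put $z=y\sigma_i$ and update

$$\pi_j\leftarrow\pi_j+b(1-\pi_j^2)z.$$

*Claim: given $\sigma$, the source data consist of independent uniform features and fair labels.*

We show by induction that $\pi_j$ is the conditional mean of $\xi_j$ given $\sigma$ and the past source data. This holds at the start of a block. Suppose it holds before some round. Then $|\pi_j|\le1$, so the bias is valid. Given $\xi_j$ as well, the pair $(i,z)$ has probability

$$\frac{1+zb(\xi_j-\pi_j)}{2d}.$$

Averaging over $\xi_j$ gives $1/(2d)$. By Bayes' rule, the new conditional mean of $\xi_j$ is the old conditional mean of $\xi_j(1+zb(\xi_j-\pi_j))$, which is $\pi_j+b(1-\pi_j^2)z$. Different sources and blocks are independent given $\sigma$, so the claim follows.

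In particular, within a block $\pi_j$ is a martingale in the source data, with increments at most $b$. Hence

$$\mathbb E\,\xi_j\pi_j=\mathbb E\,\pi_j^2\le nb^2=\tfrac14.$$

Now set

$$\bar\alpha^2=\min\Big\{1,\ \frac d{256T},\ \frac p{6mn}\Big\},\qquad\gamma_j=\frac{\bar\alpha}{2bp}\,\xi_j.$$

Then $\|\gamma\|^2=n\bar\alpha^2/p\le1/(6m)$. The completed weights are admissible by (14), and they change only between blocks. Define the target's law to be the corresponding mixture. Its bias is $\alpha_t\sigma$, where

$$\alpha_t=\frac{\bar\alpha}{2p}\sum_{j\le p}(1-\xi_j\pi_j)\in[0,\bar\alpha],\qquad\mathbb E\,\alpha_t\ge\tfrac38\bar\alpha.$$

Fix $\sigma$. Compare the joint law of the hidden signs and all observations with the law obtained by making the target's labels fair. The sources evolve identically under both, so the chain rule bounds the divergence by $T\bar\alpha^2\le d/256$. By the claim, the observations under the second law have a distribution $P_0$ that does not depend on $\sigma$. Discarding the hidden signs cannot increase divergence, so $\mathrm{KL}(P_\sigma\|P_0)\le d/256$.

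Since $d\ge256$, (13) gives $\mathbb E|F_t|\le\frac18$. By (12), the regret is at least

$$T\Big(\frac38-\frac18\Big)\bar\alpha\ \ge\ \frac14\sqrt{T\min\Big\{T,\ \frac d{256},\ \frac{(S+1)K}{30m}\Big\}}.\tag{17}$$

The largest of (15), (16) and (17) is at least the right side of (6) for a suitable absolute constant $c$. ∎

## Relationship to Domain Adaptation

Suppose that the distributions are stationary and the target is a fixed mixture, as in Corollary 2 with $S=0$. By convexity, the average of the iterates then has expected excess risk at most

$$4B\sqrt{(R^2/m+K\rho^2)/T}$$

over the ball of radius $B$. Omitting $U_t$, it is computed in one pass with $O(dK^2T)$ operations. For linear predictors with $B\rho=O(1)$, this gives the $\sqrt{K/T}$ adaptation cost of [12] without logarithmic factors or an exponential search.

The results of [12] remain more general in two respects. They allow nonconvex hypothesis classes, and they measure an inexact mixture through loss values, whereas $\delta_t$ uses gradients. Theorem 1 instead allows every distribution, and the mixture itself, to change while the learner runs.
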